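# Optimal Confidence Balls with Correlated Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

A score that selects a good smoother need not reveal how good it is. We study honest $L_2$ confidence sets for a regression function in a Sobolev ball, when the covariates are independent and uniform and the errors are Gaussian with an unknown covariance from a given family. The attainable size is governed by a modulus, the amount of white noise that the family can conceal. This modulus bounds the squared diameter of every honest set from below. At a larger constant tolerance, it also bounds the squared radius of a likelihood-based ball from above, apart from a multiple of the loss of the center. The upper bound needs a leverage condition and two geometric conditions, which allow nearly singular covariances.

For ARMA families with autoregressive roots away from the unit circle, we find the optimal order explicitly, assuming either enough smoothness or uniform invertibility. At a moving average unit root the order is parametric, so the classical limit on adaptive confidence balls disappears.

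*AMS subject classifications.* Primary 62G15; secondary 62G08, 62G20, 62M10.

*Key words and phrases:* ARMA model, correlated data, honest confidence set, modulus of continuity, nugget, random design.

## 1 Introduction

Suppose that one observes
$$Y_i=\mu+\eta(x_i)+\epsilon_i,\qquad i=1,\dots,n, \tag{1.1}$$
where the $x_i$ are independent and uniform on $[0,1]^d$, the function $\eta$ has mean zero and smoothness $s$, and $\boldsymbol\epsilon\sim N(0,\Sigma)$ is independent of the $x_i$. The covariance $\Sigma$ is only known to lie in a family $\mathcal F$. A confidence set for $\eta$ is *honest* if it has the stated coverage for all such $\eta$ and $\Sigma$. One would like an honest ball whose squared radius is comparable to the actual loss $\|\hat\eta-\eta\|^2$ of its center.

With independent errors this is possible only to a limited extent. The squared radius cannot fall below the order $n^{-a}$, where
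$$a=4s/(4s+d),$$
or below $\min(n^{-a},n^{-1/2})$ when the variance is known. Hence, for $s\ge d/4$, honest balls adapt to smoothness up to $2s$ and no further. See Li (1989), Baraud (2004), Cai and Low (2006), and Robins and van der Vaart (2006) for results of this type. Our purpose is to find what replaces these limits when the errors are correlated and the correlation is unknown.

Three kinds of families will serve as illustrations.

**Example 1.1 (ARMA models)** Fix $B>1$. The errors are stationary with spectral density $f=N/D$, normalized so that its average over the circle is the variance. Here $N\ge0$ and $D$ are polynomials in $\cos\omega$ of degrees at most $q$ and $p$, with
$$B^{-1}\le D\le B,\qquad B^{-1}\le\max N\le B. \tag{1.2}$$
The moving average roots are unrestricted, so $f$ may vanish. □

**Example 1.2 (Longitudinal model)** Here $\Sigma=\sigma^2(I+\gamma ZZ^T)$, where $Z$ assigns observations to subjects. The number of observations per subject is bounded, $\sigma^2\in[B^{-1},B]$, and $\gamma\in[0,B]$. □

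**Example 1.3 (Known covariance)** The family consists of a single matrix, which need not be stationary or well conditioned. □

Gu and Han proposed scores for choosing smoothing and correlation parameters jointly. Their scores track a Kullback–Leibler loss up to an unobservable term that fluctuates at the order $n^{-1/2}$, so they compare fits without measuring any one of them. In simulations with a random design, they found that the method deteriorates near an MA(1) unit root. They attributed this to nearly singular covariances and suggested that families containing a white noise component, or nugget, are the safe ones.

For measuring the loss, the situation is reversed. Under a random design, the error of a fit enters fresh residuals as white noise whose variance is the loss. A free nugget conceals this noise, whereas a nearly singular covariance exposes it.

Theorems 4.1 and 4.2 turn this observation into finite-sample lower and upper bounds, the latter under Conditions C.1–C.3. Theorem 4.3 evaluates the bounds in Example 1.1, at interior points, when $s\ge qd$ or the family is uniformly invertible. If the true orders are $(p_0,q_0)$, the optimal squared radius, beyond the loss of the center, has the order
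$$r_n=\begin{cases}
n^{-a}, & f>0,\ p_0\le q,\\
\min\{n^{-a},\,n^{-1/(2j)}\},\quad j=\big\lfloor\frac{p-q_0}{p_0-q_0}\big\rfloor, & f>0,\ p_0>q,\\
n^{-2k}, & f\text{ has zeros, of highest order }2k.
\end{cases} \tag{1.3}$$
In the last case, $r_n$ is the inverse information for a single regression coefficient. For a curve with two square integrable derivatives and unit root MA(1) errors, the limit $n^{-8/9}$ becomes $n^{-2}$. The procedure need not be told that the unit root is present.

Several ingredients come from earlier work. Beran and Dümbgen (1998) built confidence balls from Mallows' $C_L$. Sample splitting followed by a $U$-statistic is the method of Robins and van der Vaart (2006), and Aronow and Lopatto (2026) treat rough designs with independent data. Our lower bound uses the mixture method of Ingster and Suslina (2003), with the device of hiding a signal in the variance, as in Shen, Gao, Witten, and Han (2020). The modulus is in the tradition of Donoho and Liu (1991), and the dimension condition in that of Le Cam (1973). White noise added to an autoregression was studied by Pagano (1974), and the fast detection of departures from a moving average unit root by Nyblom and Mäkeläinen (1983) and Davis and Dunsmuir (1996). Estimation of $\eta$ under dependent errors is treated by Yang (2001) and by Krivobokova, Serra, Rosales, and Klockmann (2018). We know of no earlier determination of the honest radius for general covariance families.

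Section 2 defines the modulus and Section 3 constructs the ball. Section 4 proves the general bounds and applies them to the examples. Section 5 shows that the gain at an MA(1) unit root is available without any error model, and Section 6 closes with some remarks. A variance calculation is left to the appendix.

## 2 Confidence Sets and Concealed Noise

Write $\|\cdot\|$ for the norm of $L_2[0,1]^d$. Fix $s>0$ and let
$$\Theta=\Big\{\eta:\ \textstyle\int\eta=0,\ \|\eta\|_{H^s}\le1,\ \|\eta\|_\infty\le1\Big\},\qquad \beta=\max\{0,\,1-d/(2s)\}.$$
Let $\phi_1,\phi_2,\dots$ be the nonconstant orthonormal tensor Legendre polynomials, ordered by degree, and let $\Pi_m$ project on the first $m$. For $g\in2\Theta$,
$$\|g\|_\infty^2\le C\|g\|^{2\beta},\qquad \|g-\Pi_mg\|^2\le Cm^{-2s/d}. \tag{2.1}$$
The first bound is the Gagliardo–Nirenberg inequality when $s>d/2$ and is trivial otherwise. For the second, see Canuto and Quarteroni (1982). Throughout, $c$ and $C$ are positive constants free of $n$ that may change from line to line.

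The level $\mu$ is a nuisance parameter. We consider procedures that are unaffected by it, that is, functions of the $x_i$ and of the projection of $\mathbf Y$ on $\mathcal V=\{y:\mathbf 1^Ty=0\}$. Covariances are accordingly restricted to $\mathcal V$, where they are assumed positive definite. The identity $I$, inverses, determinants, and traces refer to $\mathcal V$. Entries of such an operator are those of the $n\times n$ matrix that annihilates $\mathbf 1$.

A set $S$ is honest at level $1-\alpha$ if $P_{\eta,\Sigma}(\eta\in S)\ge1-\alpha$ for all $\eta\in\Theta$ and $\Sigma\in\mathcal F$. The probability is over both the design and the errors.

Fix a center $\eta_0\in\Theta$, and put $g=\eta-\eta_0$ and $L=\|g\|^2\le4$. Let $e$ be the projection on $\mathcal V$ of the residuals $Y_i-\eta_0(x_i)$. The $g(x_i)$ are independent and centered, so $e$ has mean zero and covariance $\Sigma+LI$. This matrix belongs to the enlarged family
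$$\mathcal G=\{\Gamma+\rho I:\ \Gamma\in\mathcal F,\ 0\le\rho\le4\}.$$
The vector $e$ can be far from Gaussian, because $g$ may be concentrated on a small set.

For two covariances, call the eigenvalues $\lambda_l$ of $\Omega^{-1}\Omega'$ their relative eigenvalues, and set
$$\Delta^2(\Omega,\Omega')=\sum_l(\lambda_l-1)^2=\|\Omega^{-1/2}(\Omega'-\Omega)\Omega^{-1/2}\|_F^2,\qquad \Delta_0^2(\Omega,\Omega')=\sum_l\Big(\frac{\lambda_l-1}{\lambda_l+1}\Big)^2 .$$
Then $\Delta_0$ is symmetric and $\Delta_0\le\Delta\le(1+\max_l\lambda_l)\Delta_0$. By Pinsker's inequality, the total variation distance between $N(0,\Omega)$ and $N(0,\Omega')$ is at most $C\Delta$. We also use the fact that $\|\Omega^{-1/2}X\Omega^{-1/2}\|_F$ decreases as $\Omega$ increases.

With $W=\Sigma^{-1}$ and $\kappa=\operatorname{tr}W$, define the modulus at tolerance $t$ by
$$r(\Sigma,t)=\sup\big\{\rho\in[0,4]:\ \rho\le t\kappa^{-a},\ \ \Delta(\Sigma,\Gamma+\rho I)\le t\text{ for some }\Gamma\in\mathcal F\big\}. \tag{2.2}$$
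The first constraint says that smoothing does not reveal a signal of energy $\rho$. The second says that the covariance model does not reveal it either.

If $\mathcal F$ is convex, replacing $(\rho,\Gamma)$ by $(\theta\rho,(1-\theta)\Sigma+\theta\Gamma)$ gives $r(\Sigma,\theta t)\ge\theta\,r(\Sigma,t)$ for $0<\theta<1$. The order of the modulus is then the same for every fixed $t$. We shall see that this also holds for ARMA families.

## 3 Radius Selection

The radius is obtained from two restrictions on $L$, corresponding to the two constraints in (2.2).

First, fit the enlarged family to the residuals by the Gaussian score
$$\ell(\Omega')=e^T\Omega'^{-1}e+\log|\Omega'|,$$
and retain the set $\mathcal L=\{\Omega'\in\mathcal G:\ \ell(\Omega')\le\inf_{\mathcal G}\ell+C_1\}$.

Second, estimate the smooth part of $L$ with weights taken from this fit. Fix in advance a maximal subset $\mathcal N$ of $\mathcal G$ whose distinct members satisfy $\Delta(\Omega_1,\Omega_2)+\Delta(\Omega_2,\Omega_1)>1$. Choose $\hat\Omega\in\mathcal L$. By maximality, there is $\tilde\Omega\in\mathcal N$ with $\Delta(\hat\Omega,\tilde\Omega)\le1$. Put
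$$A=\tilde\Omega^{-1},\qquad \tau=\operatorname{tr}A,\qquad u=Ae,\qquad m=\lceil\tau^{2d/(4s+d)}\rceil,$$
and, with $\Phi(x,x')=\sum_{l\le m}\phi_l(x)\phi_l(x')$, compute
$$T=\frac1{\tau^2}\sum_{i\ne j}\Phi(x_i,x_j)u_iu_j. \tag{3.1}$$

The squared radius is the largest nugget compatible with both steps,
$$\hat\rho=\sup\big\{\rho\in[0,4]:\ \rho\le2T+C_2\tau^{-a},\ \ \Gamma+\rho I\in\mathcal L\text{ for some }\Gamma\in\mathcal F\big\}, \tag{3.2}$$
with $\sup\emptyset=0$. The confidence ball is $\{\eta:\|\eta-\eta_0\|^2\le\hat\rho\}$.

The center may be any estimate computed from independent data, such as a penalized likelihood fit tuned by the score of Gu and Han. One first projects it on the closed convex set $\Theta$, which cannot increase its loss. Section 4.2 justifies taking the center and the radius from different parts of one series.

## 4 Optimality

We prove the two bounds for a general family and then work out the examples.

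### 4.1 General Theory

The lower bound requires no structure of $\mathcal F$.

**Theorem 4.1** *For $0<\alpha<1/3$ there is $t>0$, depending only on $(\alpha,s,d)$, with the following property. If $S$ is honest at level $1-\alpha$, then for every $\eta\in\frac12\Theta$ and every $\Sigma\in\mathcal F$ with $\kappa\ge1$,*
$$P_{\eta,\Sigma}\big\{\operatorname{diam}^2S\ge r(\Sigma,t)/4\big\}\ge1-3\alpha .$$

*Proof.* Let $t\le1$ and assume $r(\Sigma,t)>0$. Take $(\rho,\Gamma)$ admissible in (2.2) with $\rho\ge r(\Sigma,t)/2$. Let $m$ be the least even integer not below $t^{-d/(4s)}\kappa^{2d/(4s+d)}$. Then
$$\rho m^{2s/d}\le Ct^{1/2},\qquad \rho\kappa m^{-1/2}\le t .$$
Let $\psi_1,\dots,\psi_m$ be the orthonormal cosines and sines at the $m/2$ shortest nonzero frequencies, counted up to sign. Draw
$$h=(\rho/m)^{1/2}\sum_l\xi_l\psi_l$$
with independent standard normal $\xi_l$.

One has $E\|h\|_{H^s}^2\le C\rho m^{2s/d}$. Each $h(x)$ is $N(0,\rho)$, and Bernstein's inequality for trigonometric polynomials reduces the supremum to a grid of $(Cm)^d$ points. Thus $E\|h\|_\infty^2\le C\rho\log m$. It follows that $h\in\frac12\Theta$ and $\|h\|^2\ge\rho/2$, except with probability $Ct^{1/2}+8/m$.

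Let $\bar P$ be the mixture of the laws $P_{\eta+h,\Gamma}$. Given the design, it is Gaussian with the same mean as $P_{\eta,\Sigma}$. Since $\sum_l\psi_l^2=m$, its covariance is $\Gamma+\rho I+\rho H$, where
$$H_{ii}=0,\qquad H_{ij}=m^{-1}\sum_l\psi_l(x_i)\psi_l(x_j)\quad(i\ne j).$$
The entries $H_{ij}$, $i<j$, are uncorrelated, with mean zero and variance $1/m$. Hence
$$E\|W^{1/2}HW^{1/2}\|_F^2=\frac1m\sum_{i\ne j}(W_{ii}W_{jj}+W_{ij}^2)\le\frac{2\kappa^2}m .$$
The total variation distance between $\bar P$ and $P_{\eta,\Sigma}$ is therefore at most
$$C\{\Delta(\Sigma,\Gamma+\rho I)+\rho\kappa m^{-1/2}\}\le Ct .$$

Choose $t$ so that this distance and the exceptional probability above sum to at most $\alpha$. Honesty under the components of $\bar P$ then shows that, with $P_{\eta,\Sigma}$-probability at least $1-2\alpha$, the set $S$ contains a point at squared distance at least $\rho/2$ from $\eta$. It also contains $\eta$ with probability at least $1-\alpha$. □

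The upper bound uses three conditions, with a common constant $K$.

**Condition C.1** For $\Omega=\Gamma+\rho I$ with $\Gamma\in\mathcal F$ and $0<\rho\le4$, one has $\rho^\beta\max_i(\Omega^{-1})_{ii}\le K$ and $\operatorname{tr}\Omega^{-1}\ge1$.

By (2.1), this bounds the influence of one design point on the whitened residuals. It does not bound the eigenvalues of $W$.

**Condition C.2** For $\Omega,\Omega'\in\mathcal G$, one has $\Omega'\le K\{1+\Delta_0(\Omega,\Omega')\}^K\,\Omega$.

Two members that differ greatly in one direction must thus differ appreciably in several.

**Condition C.3** For $\Omega\in\mathcal G$, $R\ge1$, and $0<\delta\le1$, the set
$$\{\Omega^{-1/2}\Omega'\Omega^{-1/2}:\ \Omega'\in\mathcal G,\ \Delta(\Omega,\Omega')\le R\}$$
is covered by $(KR/\delta)^K$ Frobenius balls of radius $\delta$.

This is automatic when $\mathcal F$ lies in a linear space of bounded dimension.

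**Theorem 4.2** *Assume Conditions C.1–C.3 and let $0<\alpha<1$. There are constants $C_1,C_2,C_3$, depending only on $(\alpha,s,d,K)$, such that for all $\eta,\eta_0\in\Theta$ and $\Sigma\in\mathcal F$, the squared radius (3.2) satisfies*
$$P_{\eta,\Sigma}\big\{L\le\hat\rho\le C_3L+r(\Sigma,C_3)\big\}\ge1-\alpha .$$

The proof rests on three lemmas, which assume the same conditions. In them, $\Omega=\Sigma+LI$, $w=\Omega^{-1/2}e$, and $Z(M)=w^TMw-\operatorname{tr}M$.

**Lemma 4.1** *For $k\ge2$, any matrix $H$, and any symmetric $M$,*
$$E|Hw|^k\le C_k\|H\|_F^k,\qquad E|Z(M)|^k\le C_k\|M\|_F^k .$$
*The first bound persists if some of the $g(x_i)$ in $e$ are replaced by zero.*

**Lemma 4.2** *There is $C_1$ such that, with probability at least $1-\alpha/2$,*
$$\ell(\Omega')-\ell(\Omega)\ge\Delta_0^2(\Omega,\Omega')/32-C_1\quad\text{for all }\Omega'\in\mathcal G .$$

**Lemma 4.3** *Let $T$ be computed from a nonrandom $A$ with $C_0^{-1}\Omega^{-1}\le A\le C_0\Omega^{-1}$. Then, with $C$ depending also on $C_0$,*
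$$L-C\tau^{-a}\le ET\le2L,\qquad \operatorname{Var}T\le C(\tau^{-2a}+L\tau^{-a}).$$

Lemmas 4.1 and 4.2 are proved after the theorem, and Lemma 4.3 in the appendix.

*Proof of Theorem 4.2.* Work on the event of Lemma 4.2. There $\Omega\in\mathcal L$, and every $\Omega'\in\mathcal L$ has $\Delta_0^2(\Omega,\Omega')\le64C_1$. By C.2,
$$\Delta(\Omega,\Omega')\le C,\qquad C^{-1}\Omega\le\Omega'\le C\Omega. \tag{4.1}$$
Since $\Delta(\Omega,\tilde\Omega)\le\Delta(\Omega,\hat\Omega)+C\Delta(\hat\Omega,\tilde\Omega)$, the matrix $\tilde\Omega$ also satisfies (4.1), with a larger $C$.

Only boundedly many members of $\mathcal N$ satisfy (4.1). Indeed, for a small fixed $\delta$, each ball in C.3 contains at most one of them. Apply Lemma 4.3 and Chebyshev's inequality to each of these nonrandom candidates. Outside a further event of probability $\alpha/2$, all of them have $|T-ET|\le L/2+C\tau^{-a}$. For a suitable $C_2$, the selected statistic therefore satisfies
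$$L\le2T+C_2\tau^{-a}\le C(L+\tau^{-a}). \tag{4.2}$$
Thus $(L,\Sigma)$ is admissible in (3.2), and $\hat\rho\ge L$.

Now let $(\rho,\Gamma)$ be admissible in (3.2) with $\rho>C_3L$, where $C_3$ is large, and put $\Omega'=\Gamma+\rho I$. By (4.1), $\rho I\le C(\Sigma+LI)$, which forces $LI\le\Sigma$. Hence $\Sigma\le\Omega\le2\Sigma$ and $\tau\ge c\kappa$. Then (4.2) gives $\rho\le C\kappa^{-a}$. Moreover,
$$\Delta(\Sigma,\Gamma+(\rho-L)I)=\|W^{1/2}(\Omega'-\Omega)W^{1/2}\|_F\le2\Delta(\Omega,\Omega')\le C .$$
So $\rho-L\le r(\Sigma,C_3)$ once $C_3$ is large enough, which proves the upper bound. □

*Proof of Lemma 4.1.* Write $w=\sum_lb_l\zeta_l$, where the $\zeta_l$ are independent with mean zero and variance one, and $\sum_lb_lb_l^T=I$. The errors contribute normal $\zeta_l$, with $b_l$ the columns of $\Omega^{-1/2}\Sigma^{1/2}$, so that $|b_l|\le1$. If $L>0$, the design contributes $\zeta_i=g(x_i)/\sqrt L$, with $b_i$ the columns of $\sqrt L\,\Omega^{-1/2}$. For these terms, (2.1) and C.1 give
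$$|b_i\zeta_i|^2\le\|g\|_\infty^2(\Omega^{-1})_{ii}\le C .$$
In both cases,
$$|b_l|^{k-2}E|\zeta_l|^k\le C_k\qquad(k\ge2). \tag{4.3}$$

Rosenthal's inequality for independent centered vectors in a Hilbert space (see Pinelis, 1994) states that
$$E\Big|\sum z_l\Big|^k\le C_k\Big\{\Big(\sum E|z_l|^2\Big)^{k/2}+\sum E|z_l|^k\Big\}.$$
By (4.3), $E|Hb_l\zeta_l|^k\le C_k\|H\|_F^{k-2}|Hb_l|^2$, and $\sum_l|Hb_l|^2\le\|H\|_F^2$. This gives the first bound, for the full sum and for every partial sum.

The diagonal part of $Z(M)$ is $\sum_lb_l^TMb_l(\zeta_l^2-1)$. For every $k\ge2$,
$$|b_l^TMb_l|^k\le\|M\|_F^{k-2}|Mb_l|^2|b_l|^{2k-2}.$$
Rosenthal's inequality and (4.3), with $2k$ in place of $k$, bound this part as claimed.

The off-diagonal part is the average, over all index sets $J$, of
$$4\Big(\sum_{l\in J}b_l\zeta_l\Big)^TM\Big(\sum_{l\notin J}b_l\zeta_l\Big).$$
Apply the first bound to one factor conditionally on the other, and then to the other factor with $H=M$. □

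*Proof of Lemma 4.2.* Let $M=\Omega^{1/2}\Omega'^{-1}\Omega^{1/2}$ have eigenvalues $\mu_l$. Then
$$\ell(\Omega')-\ell(\Omega)=Z(M-I)+\Psi(M),\qquad \Psi(M)=\sum_l(\mu_l-1-\log\mu_l)\ge0 .$$
Consider the shell $R\le\Delta_0(\Omega,\Omega')<2R$, with $R\ge2$. On it, C.2 bounds $\|M\|$, $\|M^{-1}\|$, $\|M-I\|_F$, and $\Delta(\Omega,\Omega')$ by $R^C$. Inversion is then Lipschitz with constant $R^C$. By C.3, the matrices $M$ of the shell have Frobenius $\delta$-nets, chosen among themselves, of size $(R/\delta)^C$ for $\delta\le1$. These exponents do not depend on the moment order $k$ used below.

The gradient of $\Psi$ is $I-M^{-1}$, which has Frobenius norm at most $R^C$ on the convex hull of the shell. Choose $\delta_0=R^{-C}$ so that $\Psi$ changes by at most one over distance $\delta_0$. Let $\pi_iM$ be a nearest point of the net of radius $\delta_i=2^{-i}\delta_0$. Summing the increments $Z(\pi_{i+1}M-\pi_iM)$ and using Lemma 4.1, for large $k$,
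$$\Big\{E\sup_M|Z(M-\pi_0M)|^k\Big\}^{1/k}\le C_k\sum_{i\ge0}\delta_i(R/\delta_{i+1})^{2C/k}\le C_kR^{1/2}. \tag{4.4}$$
The supremum thus exceeds $R$ with probability at most $C_kR^{-k/2}$.

Next fix a point $M$ of the coarsest net, and let $\bar M$ be $M$ with its eigenvalues truncated at $R$. Then
$$Z(M-I)+\Psi(M)\ge Z(\bar M-I)+\bar\Psi,\qquad \bar\Psi=\sum_l\{\min(\mu_l,R)-1-\log\mu_l\}.$$
For large $R$, each term with $\mu_l>R$ is at least $R-1-C\log R\ge R/2$. Each other term is at least $(\mu_l-1)^2/\{2\max(\mu_l,1)\}$. Consequently
$$\bar\Psi\ge R^2/2,\qquad \|\bar M-I\|_F^2\le2R\bar\Psi .$$
By Lemma 4.1, $|Z(\bar M-I)|\le\bar\Psi/2$ except with probability $C_kR^{-k/2}$.

The coarsest net has at most $R^C$ points. Taking $k$ large, we conclude that, except with probability $C/R$, throughout the shell
$$\ell(\Omega')-\ell(\Omega)\ge R^2/4-R-1\ge R^2/8\ge\Delta_0^2/32 .$$
Sum these probabilities over $R=R_0,2R_0,4R_0,\dots$, with $R_0$ so large that the total is below $\alpha/4$. On the remaining set $\Delta_0<R_0$, the argument for (4.4) and Lemma 4.1 at the net points give $E\sup|Z(M-I)|\le C$. Since $\Psi\ge0$, Markov's inequality supplies $C_1$. □

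### 4.2 ARMA Models

Let $\mathcal F$ be the family of Example 1.1. Assume either that $s\ge qd$, or that the family is further restricted by $N\ge B^{-1}$. Write the true spectral density in lowest terms as $f_0=N_0/D_0$, with degrees $q_0$ and $p_0$. It is fixed, and $(N_0,D_0)$ is assumed to satisfy strictly those inequalities defining the family that involve $B$.

**Theorem 4.3** *Under these assumptions, let $0<\alpha<1/3$ and let $r_n$ be given by (1.3) with $f=f_0$. The following hold for large $n$, with $c$ and $C$ allowed to depend on $f_0$.*

*(i) If $S$ is honest at level $1-\alpha$ and $\eta\in\frac12\Theta$, then under $f_0$, $\operatorname{diam}^2S\ge cr_n$ with probability at least $1-3\alpha$.*

*(ii) Let $\hat\eta\in\Theta$ be any estimate computed from the first third of the series. Compute $\hat\rho$ from the last third, with center $\hat\eta$ and level $1-\alpha/2$. The resulting ball is honest at level $1-\alpha$ over $\Theta\times\mathcal F$. Under $f_0$ and any $\eta\in\Theta$,*
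$$\hat\rho\le C(\|\hat\eta-\eta\|^2+r_n)$$
*with probability at least $1-\alpha$.*

The rule for $\hat\rho$ depends only on $(\alpha,s,d,p,q,B)$. To interpret the theorem, suppose that $f_0>0$ and that the center has loss of order $n^{-2s'/(2s'+d)}$ for some $s'\ge s$. The radius can match this loss exactly when $s'\le2s$, or when $p_0>q$ and $s'\le d/(4j-2)$.

If $f_0$ has a zero, the proof gives $r_n\asymp1/\kappa$. The Kullback–Leibler divergence between $P_{\eta,\Sigma}$ and $P_{\eta+h,\Sigma}$ is $\kappa\|h\|^2/2$, so no estimate is uniformly more accurate than this order even on a line segment in $\Theta$. The ball then inherits whatever rate of adaptation its center has.

Some notation is needed. Let $\int$ denote the average over the circle, and identify a vector with the polynomial $y$ of degree below $n$ having those coefficients. Then $\mathcal V$ is given by $y(1)=0$, and the Toeplitz matrix $\Sigma_h$ has the quadratic form $\int|y|^2h$. Allowing complex coefficients does not change any eigenvalue.

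Put $\nu=\max(p,q,1)$. Members of $\mathcal G$ have densities $N/D$ with both degrees at most $\nu$, satisfying (1.2) with a larger $B$. By the Fejér–Riesz theorem,
$$N=|\theta(e^{i\omega})|^2,\qquad \theta(z)=b\prod_l(z-z_l),\qquad |z_l|\le1,\quad |b|\asymp1 .$$
Let $\theta^\sharp$ have the roots $(1-1/n)z_l$ instead, and put $N^\sharp=|\theta^\sharp|^2$. On the circle, $|z-(1-1/n)z_l|\asymp|z-z_l|+1/n$. Therefore
$$N\le CN^\sharp,\qquad cn^{-2\nu}\le N^\sharp\le C,\qquad N^\sharp(\omega')\le C(1+n|\omega-\omega'|)^{2\nu}N^\sharp(\omega). \tag{4.5}$$

**Lemma 4.4** *Let $\Omega,\Omega'\in\mathcal G$ have densities $f=N/D$ and $f'=N'/D'$, and put $\Lambda=\max(N'^\sharp/N^\sharp)$. For large $n$, with constants depending only on $(\nu,B)$:*

*(a) $c\Sigma_{N^\sharp}\le\Sigma_f\le C\Sigma_{N^\sharp}$, with or without the restriction to $\mathcal V$;*

*(b) $\|\Omega^{-1/2}\Sigma_h\Omega^{-1/2}\|_F^2\le Cn\int(h/N^\sharp)^2$ for bounded real $h$, and $\operatorname{tr}\Omega^{-1}\le Cn\int1/N^\sharp$;*

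*(c) $\Lambda\le C\{1+\Delta_0(\Omega,\Omega')\}^{8\nu}$;*

*(d) $n\int\{(f'-f)/N^\sharp\}^2\le C\{\Delta^2(\Omega,\Omega')+1+\Lambda^2\}$.*

**Lemma 4.5** *If $f_0>0$ and $p_0>q$, then as $\rho\downarrow0$ the $L_2$ distance from $f_0-\rho$ to the densities of $\mathcal F$ has the exact order $\rho^j$, with $j$ as in (1.3).*

The two lemmas are proved after the theorem.

*Proof of Theorem 4.3.* We first check the conditions. The entry $(\Omega^{-1})_{ii}$ is the supremum of $|y_i|^2/\int|y|^2(f+\rho)$ over $\mathcal V$. By the Cauchy–Schwarz inequality it is at most $\int(f+\rho)^{-1}$. This is bounded if $q=0$ or $N\ge B^{-1}$.

Otherwise $f(\omega)\ge c\min_l|\omega-\arg z_l|^{2q}$, with distances taken on the circle, and $f\ge c$ if there are no roots. Hence $\int(f+\rho)^{-1}\le C\rho^{1/(2q)-1}$. The assumption $s\ge qd$ means $\beta\ge1-1/(2q)$. Also $\operatorname{tr}\Omega^{-1}\ge cn$, so C.1 holds. Condition C.2 follows from (a) and (c).

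For C.3, suppose $\Delta(\Omega,\Omega')\le R$. Write $f'=f+E/(DD')$, where $E$ is a polynomial in $\cos\omega$ of degree at most $2\nu$. By (c) and (d),
$$|E|_*:=\Big\{n\int(E/N^\sharp)^2\Big\}^{1/2}\le CR^{8\nu}.$$
By (b), the map $(E,D')\mapsto\Omega^{-1/2}\Omega'\Omega^{-1/2}$ is Lipschitz on this set with constant $CR^{8\nu}$, for the norms $|E|_*$ and $\max|D'|$. Both arguments range over balls in normed spaces of bounded dimension. The volume bound for covering numbers gives C.3.

Next we show that $r(\Sigma,t)\asymp r_n$ for each fixed $t>0$.

Suppose $f_0>0$, so that $\kappa\asymp n$ and $N_0^\sharp\asymp1$. If $p_0\le q$, then $f_0-\rho$ belongs to the family for small $\rho$, and only the first constraint in (2.2) matters. If $p_0>q$, parts (b)–(d) give
$$\Delta^2(\Sigma,\Sigma_f+\rho I)\le Cn\int(f+\rho-f_0)^2,$$
and show that the right side is bounded whenever the left side is at most $t^2$. Lemma 4.5 now yields the second line of (1.3).

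Suppose $f_0$ has zeros of highest order $2k$. Then $N_0^\sharp\ge c(\operatorname{dist}(\omega,\text{zeros})+1/n)^{2k}$, so (b) gives $\kappa\le Cn^{2k}$. Since $\|W\|_F\le\kappa$, a small multiple of $n^{-2k}$ is admissible in (2.2) with $\Gamma=\Sigma$. Conversely, every admissible $\rho$ satisfies
$$\rho\le(1+t)\lambda_{\min}(\Sigma), \tag{4.6}$$
because $\rho I\le\Gamma+\rho I\le(1+t)\Sigma$. Within distance $O(1/n)$ of a zero of order $2k$, one has $N_0^\sharp\le Cn^{-2k}$. Part (a) and the interlacing property following (4.7) below, with $P=1$ and $P'=N_0^\sharp$, give $\lambda_{\min}(\Sigma)\le Cn^{-2k}$. Thus $r(\Sigma,t)\asymp1/\kappa\asymp n^{-2k}$.

Part (i) now follows from Theorem 4.1.

For (ii), note that the densities in $\mathcal F$ are uniformly bounded and analytic in a fixed strip. The covariances between the first and last thirds are therefore $O(e^{-cn})$. By (a) and (4.5), the covariance of each third has eigenvalues at least $cn^{-2\nu}$. The joint law of the two thirds is thus within $o(1)$ in total variation of the product of its marginals, uniformly over $\Theta\times\mathcal F$. Under the product law, condition on $\hat\eta$ and apply Theorem 4.2. □

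*Proof of Lemma 4.4.* Let $y$ have degree below $n+\nu$, let $|\zeta|\le1$, and put $v=(z-\zeta)y$. The coefficients satisfy $y_i=\sum_{l\ge0}\zeta^lv_{i+1+l}$, so $\|y\|_2\le(n+\nu)\|v\|_2$. Moving $\zeta$ by at most $1/n$ within the disc therefore changes $\|(z-\zeta)y\|_2$ by a bounded factor. Moving the roots of $\theta$ one at a time gives (a).

By (a), we may replace $\Omega$ by $\Sigma_{N^\sharp}$ in (b). The matrix in (b) then represents multiplication by $h/N^\sharp$, compressed to the subspace $\{\theta^\sharp y:y\in\mathcal V\}$ of $L_2$. This subspace lies in the span of the orthonormal functions $z^i$, $0\le i<n+\nu$. Computing the Hilbert–Schmidt norm, and the trace when $h=1$, on this larger space gives (b).

For (c) and (d), take any equispaced grid $\{\omega_l\}$ of $n+2\nu$ points on the circle. If $P$ is a trigonometric polynomial of degree at most $2\nu$ and $\deg y<n$, then
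$$\int|y|^2P=\frac1{n+2\nu}\sum_l|y(e^{i\omega_l})|^2P(\omega_l). \tag{4.7}$$
Consider two such forms, with weights $P$ and $P'$, where $P>0$ on the grid. Restrict them to a space of polynomials of dimension at least $n-2\nu-1$. By (4.7), their relative eigenvalues are the eigenvalues of a compression of $\operatorname{diag}\{P'(\omega_l)/P(\omega_l)\}$ of codimension at most $4\nu+1$. They interlace these ratios with an index shift of at most $4\nu+1$.

Take $P=N^\sharp$ and $P'=N'^\sharp$ on $\mathcal V$. By (4.5), the ratio is at least $\Lambda/(CJ^{4\nu})$ at the $J$ grid points nearest its maximum. Choose $J=\lfloor c\Lambda^{1/(4\nu)}\rfloor$ with $c$ small; then $J\le n$, since $\Lambda\le Cn^{2\nu}$. By (a) and interlacing, at least $J-4\nu-1$ relative eigenvalues of $(\Omega,\Omega')$ are at least $3$. Hence $J\le4\Delta_0^2+4\nu+1$, which gives (c).

For (d), write $D=|\varphi|^2$ and $D'=|\varphi'|^2$. Restrict $\Omega$ and $\Omega'$ to the polynomials $\varphi\varphi'y$ with $\deg y<n-2\nu$ and $y(1)=0$. The restricted forms have weights $P=ND'$ and $P'=N'D$, whose ratio is $f'/f$. Restriction does not increase $\Delta$.

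By interlacing, for almost every position of the grid, the sum of $\{f'(\omega_l)/f(\omega_l)-1\}^2$ is at most $\Delta^2$ after omitting at most $8\nu+2$ terms. By (4.5), $|f'-f|/N^\sharp$ is bounded both by $C|f'/f-1|$ and by $C(1+\Lambda)$. Use the second bound at the omitted points and the first elsewhere. Averaging over the position of the grid gives (d). □

*Proof of Lemma 4.5.* All polynomials here are in $\cos\omega$. Put $k_0=p_0-q_0\ge1$, so that $j=1+\lfloor(p-p_0)/k_0\rfloor$.

For the upper bound, solve
$$D_0=(N_0-\rho R)P+R,\qquad \deg P\le k_0,\quad \deg R<q_0,$$
with $R=0$ if $q_0=0$. At $\rho=0$ this is Euclidean division, a nonsingular linear system for $(P,R)$. The implicit function theorem gives bounded solutions for small $\rho$. They satisfy $N_0-\rho D_0=(N_0-\rho R)(1-\rho P)$. Hence
$$f=\frac{N_0-\rho R}{D_0\sum_{i<j}(\rho P)^i}=\frac{f_0-\rho}{1-(\rho P)^j}.$$
The first denominator has degree at most $p_0+(j-1)k_0\le p$. So $f$ belongs to the family for small $\rho$, and it lies within $C\rho^j$ of $f_0-\rho$.

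For the lower bound, let $f=N/D$ in the family be at distance $\delta$ from $f_0-\rho$. We may assume that $\delta$ is small. The polynomial $ND_0-(N_0-\rho D_0)D$ has coefficients $O(\delta)$. Divide $D=D_0G+R$, with $\deg R<p_0$ and $\deg G\le p-p_0$. Since $N_0$ is invertible modulo $D_0$, reduction modulo $D_0$ shows that $R=O(\delta)$. Consequently
$$N=(N_0-\rho D_0)G+O(\delta).$$

Let $g_l$ be the coefficients of $G$, and put $\bar g_l=\max_{i\ge l}|g_i|$. For $l\ge0$, the coefficient of degree $l+p_0$ in $N$ vanishes because $p_0>q$. Thus
$$\rho|g_l|\le C(\rho\bar g_{l+1}+\bar g_{l+k_0}+\delta).$$
Downward induction on $l$ gives $\rho\bar g_l\le C(\bar g_{l+k_0}+\delta)$. Applying this $j$ times,
$$\rho^j\bar g_0\le C(\bar g_{jk_0}+\delta)=C\delta,$$
since $jk_0>p-p_0$. Finally $\bar g_0\ge c$, because $D\ge B^{-1}$ and $R=O(\delta)$. □

### 4.3 The MA(1) Model

The finite-sample bounds also describe the approach to the unit root. Take $(p,q)=(0,1)$ and $s\ge d$, and let
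$$f_0=\sigma^2(1+\gamma^2-2\gamma\cos\omega),\qquad \sigma^2\in[2/B,B/4].$$
Allow $\gamma\in[-1,1]$ to vary with $n$, and put $\delta=1-|\gamma|+1/n$. Before restriction to $\mathcal V$, the eigenvalues of $\Sigma$ are
$$\sigma^2\Big\{(1-|\gamma|)^2+4|\gamma|\sin^2\frac{l\pi}{2(n+1)}\Big\},\qquad l=1,\dots,n .$$
By interlacing, $\lambda_{\min}(\Sigma)\asymp\delta^2$ and $\kappa\asymp n/\delta$.

Any $\rho\le\sigma^2(1-|\gamma|)^2/2$ can be subtracted from $f_0$ within the family. A small multiple of $n^{-2}$ is admissible with $\Gamma=\Sigma$. Together with (4.6), this gives, uniformly in $\gamma$,
$$r(\Sigma,t)\asymp\min\{\delta^2,(\delta/n)^a\}.$$
The covariance constraint takes over at $\delta\asymp n^{-2s/(2s+d)}$.

### 4.4 The Longitudinal Model

In Example 1.2, all eigenvalues are bounded above and below, which gives C.1 and C.2 for large $n$. The family lies in the span of $I$ and $ZZ^T$, which gives C.3.

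If $\sigma^2>B^{-1}$ and $\gamma<B$, then $\Sigma-\rho I$ belongs to the family for small $\rho$. Thus $r(\Sigma,t)\asymp n^{-a}$ for every $s>0$, as for independent errors of unknown variance. By contrast, (1.3) gives $\min(n^{-a},n^{-1/2})$ in the AR(1) model with a nonzero coefficient, although both of its parameters are unknown.

### 4.5 Known Covariance

Let $\mathcal F=\{\Sigma\}$ satisfy C.1. Suppose that the increasing eigenvalues of $\Sigma$ satisfy $\lambda_1\ge n^{-K}$ and $\lambda_l\le Kl^K\lambda_1$.

Condition C.3 holds because $\mathcal G$ is a segment. For C.2, take $\rho'>\rho$ and put $x=(\rho'-\rho)/(\lambda_1+\rho)\le4n^K$. The largest relative eigenvalue of $(\Sigma+\rho I,\Sigma+\rho'I)$ is $1+x$. At least $\min\{n-1,\lfloor(x/2K)^{1/K}\rfloor\}$ of the relative eigenvalues are at least $3$. Whichever term attains this minimum, $x\le C(1+\Delta_0)^{2K}$. So C.2 holds with a larger constant, and Theorems 4.1 and 4.2 apply with
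$$r(\Sigma,t)=\min\big\{4,\ t(\operatorname{tr}W^2)^{-1/2},\ t(\operatorname{tr}W)^{-a}\big\}. \tag{4.8}$$

This is also the order of the minimax squared separation for testing $\eta=0$ within $\Theta$. The mixture in Theorem 4.1 gives the lower bound. For the upper bound, take $\eta_0=0$ and reject when $\hat\rho>r(\Sigma,C_3)$. By Theorem 4.2, this test has level $\alpha$ and has power at least $1-\alpha$ whenever $\|\eta\|^2>r(\Sigma,C_3)$.

## 5 Misspecified Errors

The coverage of (3.2) relies on the family $\mathcal F$. When a low-noise contrast is available, no error model is needed for coverage. Let $c_1,\dots,c_J\in\mathcal V$ be fixed unit vectors with entries bounded by $Kn^{-1/2}$, and put
$$\tilde\rho=C_4\Big\{\min_{l\le J}(c_l^Te)^2+n^{-\max(1,\,2s/d)}\Big\}.$$

**Theorem 5.1** *Let $0<\alpha<1/3$. There is $C_4$, depending only on $(\alpha,s,d,J,K)$, such that $P(L\le\tilde\rho)\ge1-\alpha$ for all $\eta,\eta_0\in\Theta$ and every error vector independent of the design. Moreover,*
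$$E\tilde\rho\le C_4\big\{L+\min_lE(c_l^T\boldsymbol\epsilon)^2+n^{-\max(1,\,2s/d)}\big\}.$$
*Conversely, for any given error law and any $\eta\in\frac12\Theta$, a set that is honest over $\Theta$ at level $1-\alpha$ has squared diameter at least $cn^{-\max(1,\,2s/d)}$ with probability at least $1-3\alpha$.*

*Proof.* Note that $\max(1,2s/d)=1/(1-\beta)$. Coverage is automatic unless $L>C_4n^{-1/(1-\beta)}$. In that case, condition on $\boldsymbol\epsilon$ and apply the Berry–Esseen theorem to $\sum_ic_{li}g(x_i)$. By (2.1),
$$P\{(c_l^Te)^2\le L/C_4\}\le C_4^{-1/2}+CK\|g\|_\infty(nL)^{-1/2}\le C_4^{-1/2}+CKC_4^{-(1-\beta)/2}.$$
This is below $\alpha/J$ for large $C_4$. The bound on the mean follows from $E(c_l^Te)^2=L+E(c_l^T\boldsymbol\epsilon)^2$.

For the converse, rescale a smooth bump of mean zero to a cube of volume $\alpha/n$. Its height can be chosen so that the bump $h$ lies in $\frac12\Theta$ and $\|h\|^2\asymp\min(n^{-1},n^{-2s/d})$. The design misses the cube with probability at least $1-\alpha$, so the laws under $\eta$ and $\eta+h$ are within $\alpha$ in total variation. Under $\eta$, an honest set therefore contains both functions with probability at least $1-3\alpha$. □

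For MA(1) errors, take the two unit vectors proportional to $\sin\{l\pi i/(n+1)\}$, with $l=2$ and with $l$ the largest even integer not exceeding $n$. Both lie in $\mathcal V$. At $\gamma=\pm1$, one of the two contrasts has variance $O(n^{-2})$. Theorems 4.1 and 5.1 thus give the optimal order
$$n^{-2}+n^{-\max(1,\,2s/d)}$$
at the unit root for every $s>0$. This order is the same whether the error law is known exactly or coverage is required under all error laws.

The converse in Theorem 5.1 also shows that $s\ge qd$ cannot be weakened in Theorem 4.3 for the unrestricted family. If $s<qd$, the order $n^{-2q}$ is unattainable at a unit root of multiplicity $q$.

## 6 Discussion

Under a random design, certifying the accuracy of a smoother reduces to bounding a nugget in its residuals and checking their smooth part. The answer depends on the covariance family as well as on the true covariance. For example, when $s/d$ is small, allowing AR(2) errors where the truth is AR(1) raises the squared radius from $n^{-1/2}$ to $n^{-1/4}$.

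The results concern orders of magnitude. The constants in (3.2) have not been calibrated for practical use, and we have not shown that any particular center is optimal. In the general theory the two bounds involve different fixed tolerances. We have shown that they agree in order for convex families and for the examples above.

The independence of the design from the error index is essential, since it is what turns the error of a fit into white noise. Coverage is averaged over that design. The theorems do not apply when time itself is the covariate, as in the chemical process example of Gu and Han.

## Appendix

We prove Lemma 4.3. Put $v_i=g(x_i)$ and $b=\|g\|_\infty$, so that $u=A(\boldsymbol\epsilon+v)$. The hypothesis on $A$, together with (2.1) and C.1, gives
$$\tau\ge c,\qquad A\Omega A\le CA,\qquad b^2A_{ii}\le C,\qquad L\sum_iA_{ii}^2\le b^2\sum_iA_{ii}^2\le C\tau. \tag{A.1}$$
For $i\ne j$, let $F_{ij}=\Phi(x_i,x_j)u_iu_j$, and let $E_i$ integrate over $x_i$ alone. Since $\Phi$ has mean zero in each argument,
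$$E_iE_jF_{ij}=(A_{ii}A_{jj}+A_{ij}^2)\|\Pi_mg\|^2 .$$
The sum of these coefficients lies between $\tau^2-\sum_iA_{ii}^2$ and $2\tau^2$. With (2.1) and (A.1), this gives the bounds on $ET$.

For the variance, put $G_i=\sum_{j\ne i}E_jF_{ij}$. Then
$$\tau^2(T-ET)=\sum_{i\ne j}(1-E_i)(1-E_j)F_{ij}+2\sum_i(1-E_i)G_i .$$
Given $\boldsymbol\epsilon$, each term is a sum of functions of at most four design points. Consider the component of the Hoeffding decomposition indexed by a set of at most four points. The first sum contributes to it only through pairs inside that set, and the second only through indices inside it. Orthogonality of the components and the Cauchy–Schwarz inequality give
$$\tau^4\operatorname{Var}T\le C\sum_{i\ne j}EF_{ij}^2+C\sum_iEG_i^2. \tag{A.2}$$

For the first sum, write $u_i=u_i^0+A_{ii}v_i+A_{ij}v_j$, and similarly for $u_j$. The last two terms are bounded by $CA_{ii}^{1/2}$, by (A.1) and $A_{ij}^2\le A_{ii}A_{jj}$. The pair $(u_i^0,u_j^0)$ is independent of $(x_i,x_j)$, and Lemma 4.1 gives $E(u_i^0)^4\le CA_{ii}^2$. Since $E\Phi^2(x_i,x_j)=m$, we obtain $EF_{ij}^2\le CmA_{ii}A_{jj}$. The first sum in (A.2) is at most $Cm\tau^2$.

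For the second sum, let $A_d$ be the diagonal part of $A$ and let $A_o=A-A_d$. Both have norm at most $\tau$. Put $h=\Pi_mg$ and $h_2=\Pi_m(g^2)$. Integration over $x_j$ gives
$$E_jF_{ij}=h(x_i)(A_{jj}u_i+A_{ij}u_j-2A_{ij}A_{jj}v_j)+h_2(x_i)A_{ij}A_{jj}.$$
Consequently
$$G_i=h(x_i)y_i+h_2(x_i)(A_oA_d\mathbf 1)_i,\qquad y=\tau u-A_du+A_ou-2A_oA_dv .$$
By (A.1), $E|y|^2\le C\tau^3$. The coefficient of $v_i$ in $y_i$ is
$$(\tau-A_{ii})A_{ii}+\sum_{j\ne i}A_{ij}^2\in[0,2\tau A_{ii}],$$
and the rest of $y_i$ is centered and independent of $x_i$. Since $\|h\|^2\le L$,
$$\sum_iE\{h^2(x_i)y_i^2\}\le L\,E|y|^2+4Lb^2\tau^2\sum_iA_{ii}^2\le CL\tau^3 .$$
Also $\|h_2\|^2\le b^2L$ and $|A_oA_d\mathbf 1|^2\le\tau^2\sum_iA_{ii}^2$, so the terms involving $h_2$ contribute at most $CL\tau^3$.

Substitution in (A.2) gives $\operatorname{Var}T\le C(m\tau^{-2}+L\tau^{-1})$. The choice of $m$ and the bound $\tau\ge c$ complete the proof. □

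## References

Aronow, P. M. and P. Lopatto (2026). Adaptive confidence sets for binary regression without design smoothness. arXiv:2608.01309.

Baraud, Y. (2004). Confidence balls in Gaussian regression. *Ann. Statist.* 32, 528–551.

Beran, R. and L. Dümbgen (1998). Modulation of estimators and confidence sets. *Ann. Statist.* 26, 1826–1856.

Cai, T. T. and M. G. Low (2006). Adaptive confidence balls. *Ann. Statist.* 34, 202–228.

Canuto, C. and A. Quarteroni (1982). Approximation results for orthogonal polynomials in Sobolev spaces. *Math. Comp.* 38, 67–86.

Davis, R. A. and W. T. M. Dunsmuir (1996). Maximum likelihood estimation for MA(1) processes with a root on or near the unit circle. *Econometric Theory* 12, 1–29.

Donoho, D. L. and R. C. Liu (1991). Geometrizing rates of convergence, II. *Ann. Statist.* 19, 633–667.

Gu, C. and C. Han. Optimal smoothing with correlated data. Manuscript, Purdue University.

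Ingster, Yu. I. and I. A. Suslina (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. New York: Springer.

Krivobokova, T., P. Serra, F. Rosales, and K. Klockmann (2018). Adaptive non-parametric estimation of mean and autocovariance in regression with dependent errors. arXiv:1812.06948.

Le Cam, L. (1973). Convergence of estimates under dimensionality restrictions. *Ann. Statist.* 1, 38–53.

Li, K.-C. (1989). Honest confidence regions for nonparametric regression. *Ann. Statist.* 17, 1001–1008.

Nyblom, J. and T. Mäkeläinen (1983). Comparisons of tests for the presence of random walk coefficients in a simple linear model. *J. Amer. Statist. Assoc.* 78, 856–864.

Pagano, M. (1974). Estimation of models of autoregressive signal plus white noise. *Ann. Statist.* 2, 99–108.

Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.* 22, 1679–1706.

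Robins, J. and A. van der Vaart (2006). Adaptive nonparametric confidence sets. *Ann. Statist.* 34, 229–253.

Shen, Y., C. Gao, D. Witten, and F. Han (2020). Optimal estimation of variance in nonparametric regression with random design. *Ann. Statist.* 48, 3589–3618.

Yang, Y. (2001). Nonparametric regression with dependent errors. *Bernoulli* 7, 633–655.
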